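\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\hu}{\widehat u}
\newcommand{\RE}{\Gamma^{RE}}
\newcommand{\ASC}{\Gamma^{ASC}}
\DeclareMathOperator{\osc}{osc}

\title{\bf The $n^{1/5}$ Isoperimetric Threshold for Maximum Likelihood in Pairwise Comparison Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Xu and Chen proved that the maximum likelihood estimator (MLE) in a general pairwise comparison model is uniformly consistent on rapidly expanding graphs. Rapid expansion is a cumulative form of the requirement that the Cheeger constant be much larger than $\log n$. We determine how far it can be relaxed. We construct simple graphs with polynomially large Cheeger constant on which the error of the MLE grows polynomially, although the true scores are bounded. We also prove a matching upper bound. In the Bradley--Terry, Thurstone--Mosteller, Rao--Kupper and Davidson models, among others, the worst-case entrywise error over simple graphs with $n$ vertices and Cheeger constant at least $h$, capped at one, has the exact order
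\[
\min\Big\{1,\ \sqrt{(\log n)/h}+n^{1/4}h^{-5/4}\Big\}.
\]
Hence the Cheeger constant guarantees uniform consistency of the MLE if and only if $h/n^{1/5}\to\infty$. Up to logarithms, the threshold is $n^{1/2}$ when comparisons may be repeated freely, and $D^{1/3}$ in terms of the maximum degree $D$. The upper bound covers graphs whose spectral gap tends to zero polynomially.
\end{abstract}

\section{Introduction}

In a pairwise comparison network, each of $n$ subjects has a latent score $u_i$. Each edge $(i,j)$ of a comparison graph $G$ carries an independent outcome whose law depends on $u_i-u_j$. The standard example is the Bradley--Terry (BT) model \citep{BT}, where $i$ beats $j$ with probability $(1+e^{u_j-u_i})^{-1}$. The scores are usually estimated by the maximum likelihood estimator (MLE) $\hu$, which is called uniformly consistent if $\|\hu-u\|_\infty\to0$ in probability. We ask how well connected $G$ must be to guarantee this.

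For the BT model, uniform consistency was proved on complete graphs by \citet{SY}, and on sparse Erd\H{o}s--R\'enyi graphs by \citet{HYTC} and \citet{CGZ}. \citet{HXC} passed to general log-concave models and deterministic graphs, for which they introduced two conditions. \emph{Asymptotic strong connectivity} (ASC) asks that the unnormalized Cheeger constant $h_G$ satisfy $\ASC_G=\sqrt{(\log n)/h_G}\to0$. \emph{Rapid expansion} (RE) asks that a quantity $\RE_G$, which adds up such terms along chains of growing vertex sets, tend to zero. They proved that RE implies uniform consistency.

Later work on general graphs has used effective resistances \citep{Chen23}, following \citet{HOS}, or the spectral gap $\lambda_G$ of the unnormalized Laplacian \citep{LSR,YCOM}. The strongest results we know are two recent ones for the BT model. \citet{YM} bound the error by $(\log n)^{3/2}/\sqrt{\lambda_G}$ when $\lambda_G\gtrsim\log n$. \citet{HLX} obtain
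\begin{equation}\label{eq:hlx}
\|\hu-u\|_\infty\lesssim\sqrt{R_G\log n}+(\log n)^2/\lambda_G
\end{equation}
when $\lambda_G\gg(\log n)^2$, where $R_G$ is the largest effective resistance. They also give a pairwise version, and graph sequences on which it is tight up to logarithms.

These results leave a wide range open. To deduce consistency on a simple graph from its Cheeger constant, the RE theorem needs $h_G\gg n^{1/2}$ and the spectral theorems need $h_G\gg n^{1/3}$ (Remark~\ref{rem:old}). Yet ASC already makes the linearized error of the MLE uniformly small (Section~\ref{sec:gauss}). One might therefore expect that the accumulation in RE comes from the method of proof, and that ASC suffices up to logarithms. We show that this is false, and we find the correct condition. Throughout, the scores have bounded range.

\begin{itemize}
\item We construct simple graphs with $h_G\ge h$ on which the MLE exists and has error at least $cn^{1/4}h^{-5/4}$. The error occurs on a set of subjects whose score differences are estimated consistently once the other subjects are \emph{discarded}. The construction applies to every smooth strictly log-concave model with finitely many outcomes.
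\item We prove that no simple graph is worse, apart from the usual term $\sqrt{(\log n)/h}$. This gives the worst-case error up to constants, and the threshold $n^{1/5}$ with no logarithmic gap.
\item We show that, up to logarithms, $\RE_G\to0$ can be weakened to $\RE_G(\ASC_G)^3\to0$, and $\lambda_G\to\infty$ to $h_G\lambda_G\to\infty$. The exponents in both conditions are best possible.
\end{itemize}

The failure is an incidental parameter effect in the sense of \citet{NS}. The bias of the MLE in fixed dimension is classical \citep{CS,CM}, and \citet{WSR} studied it in the BT model. Our task is to find how much of this bias can accumulate in a graph without sparse cuts. For the upper bound we use the electrical description of the error in \citet{Chen23}. We share three devices with \citet{HLX}: a surrogate likelihood, an expansion around the linearized estimator, and truncation of voltages. The additional steps are a second correction term, needed when the Hessian is random, and a Cauchy--Schwarz estimate on dyadic blocks of the voltage. The latter produces the sharp exponent.

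Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:main} states the counterexample and the exact rate. Section~\ref{sec:ex} treats the standard models. Section~\ref{sec:graph} gives the bound for an arbitrary graph and describes the extremal graphs. Section~\ref{sec:disc} lists what remains open. The main proofs are in the appendices.

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$ and $\osc(v)=\max_iv_i-\min_iv_i$. The indicator vector of a set $U$ is $\one_U$. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the model $f$ and the range $M$ defined below. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{L^p}$ for the Euclidean, Frobenius and moment norms.

A graph $G=([n],E)$ is connected, has no loops, and may have parallel edges. Edges are always counted with multiplicity. We orient the edges, with parallel edges oriented alike. For $e=(i,j)$ put $b_e=\one_{\{i\}}-\one_{\{j\}}$ and $\nabla v_e=v_i-v_j$. The set $\partial U$ consists of the edges with exactly one end in $U$, and $e\subset U$ means that both ends lie in $U$.

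\section{Problem setup}\label{sec:setup}

\subsection{Pairwise comparisons}

We use the framework of \citet{HXC}. Let $A\subset\R$ be symmetric. For $y\in\R$, let $f(\cdot;y)$ be a positive density or mass function on $A$, with $f(x;y)=f(-x;-y)$. Put $g=\partial_y\log f$. Primes denote derivatives in $y$, and $X_y$ has law $f(\cdot;y)$.

\begin{defn}
The model is \emph{regular} if $g$ is three times continuously differentiable in $y$ and, for each compact interval $J$:
\begin{enumerate}
\item[(A1)] $\sup_{A\times J}g'<0$;
\item[(A2)] $g'$, $g''$ and $g'''$ are bounded on $A\times J$;
\item[(A3)] the variables $g(X_y;y)$, $y\in J$, have uniformly bounded sub-Gaussian norms.
\end{enumerate}
\end{defn}

Conditions (A1) and (A3) are those of \citet{HXC}. Condition (A2) is extra, and it holds in the five models of Section~\ref{sec:ex}. All models below are regular. Expanding the identity $1=\E\exp\{\theta g+\theta^2g'/2+O(|\theta|^3)\}$ at $\theta=0$, with $g,g'$ evaluated at $(X_y;y)$, gives
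\begin{equation}\label{eq:bartlett}
\E g=0,\qquad I(y):=\E g^2=-\E g'>0.
\end{equation}

Fix $M>0$. The scores satisfy $u_1=0$ and $\osc(u)\le M$. We observe independent $X_e\sim f(\cdot;y_e)$ for $e\in E$, where $y_e=\nabla u_e$. By the symmetry of $f$, the orientation is immaterial. The MLE maximizes $\sum_e\log f(X_e;\nabla v_e)$ subject to $v_1=0$. If it does not exist, we set $\|\hu-u\|_\infty=\infty$.

\begin{defn}
Let $\kappa(y)=\E[gg'+\tfrac12g'']$, evaluated at $(X_y;y)$. The model is \emph{biased} if $\kappa(y_0)\ne0$ for some $y_0\in[-M,M]$. In that case we fix one such $y_0$.
\end{defn}

The name reflects the formula $\kappa(y)/(NI(y)^2)$ for the leading bias of the MLE of $y$ from $N$ observations \citep{CS}. The symmetry of $f$ makes $\kappa$ odd, so $\kappa(0)=0$.

\subsection{Comparison graphs}

For $\varnothing\ne U\subsetneq[n]$ let
\[
h_G(U)=\frac{|\partial U|}{\min\{|U|,n-|U|\}},\qquad h_G=\min_Uh_G(U).
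\]
A chain of nonempty sets $A_1\subsetneq\dots\subsetneq A_K\subseteq[n]$ is \emph{admissible} if, for each $k<K$, at least half of the edges of $\partial A_k$ have their outer end in $A_{k+1}$. The two quantities of \citet{HXC} are
\[
\ASC_G=\sqrt{\frac{\log n}{h_G}},\qquad
\RE_G=\max_{\text{admissible chains}}\ \sum_{k<K}\sqrt{\frac{\log n}{h_G(A_k)}}\ \ge\ \ASC_G .
\]

Let $D_G$ be the maximum degree and $T_G$ the largest number of edges joining one pair. Thus $G$ is simple when $T_G=1$. Let $\lambda_G$ be the second smallest eigenvalue of $\sum_eb_eb_e^\top$. With unit conductance on each edge, let $R_G$ be the largest effective resistance between two vertices, and $\rho_G$ the largest between two \emph{adjacent} vertices. Then $\rho_G\le1$ and $\rho_G\le R_G\le2/\lambda_G$. We also use Cheeger's inequality \citep{Mohar},
\begin{equation}\label{eq:cheeger}
h_G^2/(2D_G)\le\lambda_G\le2h_G .
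\end{equation}

\section{Main results}\label{sec:main}

\subsection{Inconsistency on strongly connected graphs}

\begin{thm}[counterexample]\label{thm:lower}
Suppose that the model is biased. Let $(\log n)^4\le h_n=o(n)$, and let $T_n$ be positive integers. For all large $n$ there are a graph $G_n$ with $h_{G_n}\ge h_n$ and $T_{G_n}\le T_n$, scores $u\in\{0,y_0\}^n$, and a set $B$ of at least $n/4$ subjects, such that the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] The MLE exists, and
\[
\max_{i,j\in B}\big|(\hu_i-\hu_j)-(u_i-u_j)\big|\ \ge\ \frac{c}{h_n}\min\Big\{\Big(\frac{nT_n}{h_n}\Big)^{1/4},\ n^{1/2}\Big\}.
\]
\item[(ii)] The MLE computed only from the comparisons inside $B$ estimates every difference $u_i-u_j$, $i,j\in B$, to within $C\sqrt{(\log n)/h_n}$.
\end{enumerate}
\end{thm}

\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

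For instance, on a simple graph with Cheeger constant at least $n^{1/6}$ the error can exceed $cn^{1/24}$. With Cheeger constant at least $(\log n)^4$ it can exceed $cn^{1/4}(\log n)^{-5}$. Part (ii) shows that the data do determine the differences on which the MLE fails.

\subsection{The exact worst-case error}

Define
\[
\mathcal W(n,h,T)=\sup\ \E\min\{1,\|\hu-u\|_\infty\},
\]
where the supremum is over graphs on $[n]$ with $h_G\ge h$ and $T_G\le T$, and over scores with $u_1=0$ and $\osc(u)\le M$.

\begin{thm}[exact rate]\label{thm:rate}
Suppose that the model is biased. For all large $n$, all integers $T\ge1$ and all $h\in[T,n/2]$,
\[
\mathcal W(n,h,T)\ \asymp\ \min\Big\{1,\ \sqrt{\frac{\log n}{h}}+\Big(\frac{nT}{h^5}\Big)^{1/4}\Big\}.
\]
The upper bound holds for every regular model.
\end{thm}

\begin{proof}
The proof is in Appendix~\ref{app:rate}.
\end{proof}

\begin{cor}[threshold]\label{cor:threshold}
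Suppose that the model is biased. Fix $T$, and let $T\le h_n\le n/2$. The MLE is uniformly consistent for all graph sequences with $h_{G_n}\ge h_n$ and $T_{G_n}\le T$, and all scores of range at most $M$, if and only if $h_n/n^{1/5}\to\infty$.
\end{cor}

\begin{remark}
For fixed $T$ there is a second transition at $h\asymp n^{1/3}(\log n)^{-2/3}$. Above it, the error has the order $\sqrt{(\log n)/h}$, which no estimator can improve over this class (Appendix~\ref{app:rate}). Between the two transitions the MLE is consistent, but its worst-case error is dominated by bias.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Finitely many outcomes}

No smooth strictly log-concave link on a finite outcome set has $\kappa\equiv0$.

\begin{prop}\label{prop:finite}
Let $A$ be finite, and let $f$ be four times continuously differentiable in $y$, with $g'<0$. Then the model is regular, and it is biased when $M$ is large enough. If $f$ is real analytic in $y$, it is biased for every $M>0$.
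\end{prop}

\begin{proof}
Regularity follows from compactness. It remains to show that $\kappa\not\equiv0$. Direct differentiation, using $\sum_xf'''=0$ and $I=\sum_x(f')^2/f$, gives
\[
\kappa=-\frac12\sum_x\frac{f'f''}{f},\qquad I'=-4\kappa-\sum_xf'g^2 .
\]
Each $g(x;\cdot)$ is strictly decreasing, and its limit at $+\infty$ lies in $[-\infty,0]$ because $f\le1$. Let $A_0$ be the set of $x$ with limit zero, and $A_-$ its complement. For large $y$ we have $f'>0$ on $A_0$ and $f'<0$ on $A_-$. Since $\sum_xf'=0$, both sets are nonempty, and for large $y$
\[
\sum_xf'g^2\le\Big(\max_{A_0}g^2-\min_{A_-}g^2\Big)\sum_{A_0}f'<0 .
\]
If $\kappa\equiv0$, then $I$ is positive and eventually increasing. But $\sqrt I\le2\sum_x|(\sqrt f)'|$ is integrable on $\R$, since each $\sqrt{f(x;\cdot)}$ is bounded and changes monotonicity at most once. This is a contradiction.
\end{proof}

The BT, Thurstone--Mosteller, Rao--Kupper and Davidson models, with fixed tie parameters, are analytic and strictly log-concave \citep[Section~4]{HXC}.

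\begin{cor}
Theorems~\ref{thm:lower} and~\ref{thm:rate} and Corollary~\ref{cor:threshold} hold in each of these four models for every $M>0$.
\end{cor}

\subsection{Gaussian outcomes}\label{sec:gauss}

In the paired cardinal model, $X_y$ is normal with mean $y$ and fixed variance. This model is regular and has $\kappa\equiv0$. The error of the MLE equals, up to a shift, the linear term $z$ of Appendix~\ref{app:upper}. In every regular model, Lemmas~\ref{lem:drop} and~\ref{lem:expansion} give $\E\osc(z)\lesssim\ASC_G$ on simple graphs. So on simple graphs ASC does suffice in the Gaussian model, and the bias hypothesis in Theorem~\ref{thm:lower} cannot be dropped.

\section{Comparison graph structure}\label{sec:graph}

\subsection{A bound for every graph}

Put
\[
\sigma_G=\min\Big\{\frac1{\lambda_G},\ \ \frac{\RE_G\,\ASC_G}{\log n},\ \ \sqrt{\frac{nT_G}{h_G^3}},\ \ \frac n{h_G}\Big\}.
\]

\begin{thm}[general upper bound]\label{thm:upper}
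For every regular model and every graph, with probability at least $1-n^{-2}$,
\[
\min\{1,\|\hu-u\|_\infty\}\ \le\ C\sqrt{R_G\log n}+C(\log n)^2\sqrt{\rho_G\,\sigma_G}.
\]
Moreover $R_G\le C(\log n)/h_G$, and $R_G\le C/h_G$ if $T_G\le h_G$.
\end{thm}

\begin{proof}
The proof is in Appendices~\ref{app:volt} and~\ref{app:upper}.
\end{proof}

Since $\rho_G\sigma_G\le2/\lambda_G^2$, the theorem contains \eqref{eq:hlx} and extends it to all regular models. The gain is that one factor $1/\lambda_G$ under the square root becomes $\rho_G$, which may be polynomially smaller.

\begin{cor}[sharp exponents]\label{cor:exp}
The MLE is uniformly consistent along $G=G_n$ under any one of the following conditions:
\begin{enumerate}
\item[(a)] $\RE_G\,(\ASC_G)^3(\log n)^3\to0$;
\item[(b)] $h_G\lambda_G/(\log n)^5\to\infty$;
\item[(c)] $h_G^3/(D_G(\log n)^5)\to\infty$;
\item[(d)] $h_G^2/(n(\log n)^5)\to\infty$.
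\end{enumerate}
In a biased model, each statement becomes false if the exponent of $\ASC_G$ in (a), or of $h_G$ in (b)--(d), is increased by any fixed $\epsilon>0$. For (a)--(c) the counterexamples are simple graphs.
\end{cor}

\begin{proof}
The proof is in Appendix~\ref{app:rate}.
\end{proof}

Condition (a) is weaker than RE as soon as $h_G\ge(\log n)^3$. It allows $\RE_G$ to grow almost as fast as $h_G^{3/2}$.

\subsection{The extremal graphs}\label{sec:construction}

Given $h=h_n$ and $T=T_n$ as in Theorem~\ref{thm:lower}, set
\[
d=\lceil15h\rceil,\quad
q=\Big\lfloor\min\Big\{\Big(\frac{nT}{4d}\Big)^{1/4},\Big(\frac n2\Big)^{1/2}\Big\}\Big\rfloor,\quad
m=\Big\lfloor\frac n{2q^2}\Big\rfloor,\quad
t=\Big\lceil\frac{q^2d}m\Big\rceil .
\]
Then $q\to\infty$ and $m\ge1$. For large $n$,
\begin{equation}\label{eq:par}
n/4\le q^2m\le n/2,\qquad t\le T,\qquad q^2d\le mt\le33q^2d .
\end{equation}
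The second relation holds because $q^2d/m\le4q^4d/n\le T$. The third holds because $q^4\ge n/(64d)$, so that $m\le32q^2d$.

\emph{The backbone.} The set $B$ is the union of $q^2$ layers $B_1,\dots,B_{q^2}$, each a copy of $\mathbb Z/m\mathbb Z$. Join every vertex of $B_i$ to every vertex of $B_{i+1}$ by $t$ edges. Divide the layers into $q$ \emph{segments} of $q$ consecutive layers.

\emph{The light vertices.} Distribute the other $n-q^2m$ vertices among the segments so that each receives between $qm$ and $3qm$ of them. Number them $1,2,\dots$ within each segment. Join light vertex $j$ to the vertices $j+1,\dots,j+d\pmod m$ of the first layer of its segment, with repetitions if $d>m$. These are its \emph{left edges}. The first $qm$ light vertices of a segment are its \emph{bridges}. Join each bridge in the same way to the last layer of the segment, by its \emph{right edges}. The remaining light vertices serve only to make the number of vertices exactly $n$.

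\emph{The scores.} Give score $y_0$ to the first layer of each segment, and score $0$ to all other vertices. Subject $1$ is any vertex of score $0$.

\begin{prop}\label{prop:graph}
For large $n$ this graph satisfies $T_G\le T$, $D_G\le70q^2d$ and $h_G\ge d/15$. The subgraph induced by any $j$ consecutive segments, with their light vertices, has spectral gap at least $d/(9j^2)$. The subgraph $H$ induced by $B$ satisfies
\[
\rho_H\le9/(q^2d),\qquad R_H\le9/d,\qquad\lambda_H\ge d/q^2 .
\]
\end{prop}

\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

The idea is as follows. A bridge takes part in only $2d$ comparisons, so it conveys the difference between the two ends of its segment with a bias of order $1/d$. These biases all have the same sign. The backbone has much smaller bias and supplies the large cuts. However, it needs $q-1$ steps to cross a segment, whereas a bridge needs two. The parameters make the two routes comparable in resistance, so the MLE gives them comparable weight. The biases of the $q$ segments then add up to order $q/d$.

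\begin{remark}\label{rem:old}
Take $T=1$, so that $q^2\asymp\sqrt{n/h}$. Consider the vector equal to $i$ on $B_i$ and constant along left edges. Its energy is $O(q^4md)$, and its sum of squared deviations is at least $cq^6m$. Hence $\lambda_G\lesssim\sqrt{h^3/n}$. Its sublevel sets form an admissible chain, and at least $cq^2$ of them have $h_G(U)\lesssim h$. Hence $\RE_G\gtrsim\sqrt{n\log n}/h$. Thus the earlier spectral theorems do not apply to these graphs when $h\le n^{1/3}$, and the RE theorem does not apply when $h\le n^{1/2}$.
\end{remark}

\section{Discussion}\label{sec:disc}

Large cuts control the variance of the MLE, but they allow its bias to accumulate. We have found the worst case of this accumulation up to constants when $T\le h\le n/2$, and we have found the sharp exponents in the conditions of Corollary~\ref{cor:exp}.

We do not claim that the logarithmic factors in Theorem~\ref{thm:upper} and Corollary~\ref{cor:exp} are optimal. Unlike \citet{HXC}, we keep the range $M$ fixed and assume (A2). The thresholds for growing $M$, for less smooth links, and for non-Gaussian models with $\kappa\equiv0$ are not determined here. Our lower bounds of polynomial order concern the unweighted MLE, and Theorem~\ref{thm:lower}(ii) shows that reweighting the comparisons can change the outcome.

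\appendix
\section*{Appendices}

When the graph is clear we omit the subscript $G$ from $R_G,\rho_G,\sigma_G$ and $\lambda_G$.

\section{Voltage profiles}\label{app:volt}

Call $\phi\in\R^n$ a \emph{unit profile} on $G$ if the vertices can be relabelled so that $\phi_1\ge\dots\ge\phi_n$ and, with $S_k=[k]$,
\begin{equation}\label{eq:unit}
\sum_{e\in\partial S_k}|\nabla\phi_e|\le1\qquad(1\le k<n).
\end{equation}
The restriction of a unit profile to a subgraph is a unit profile on that subgraph.

Let $\gamma_e\ge\gamma_0>0$ be any conductances. The voltage $\phi$ of a unit current from $i$ to $j$ is defined, up to a shift, by
\begin{equation}\label{eq:volt}
\sum_e\gamma_e\nabla\phi_e\nabla v_e=v_i-v_j\qquad(v\in\R^n).
\end{equation}
Taking $v=\one_{S_k}$ shows that $\gamma_0\phi$ is a unit profile.

We divide a unit profile dyadically by rank. For resistances this idea appears in \citet{BK}. For $s=1,2,4,\dots$ consider the sets of integers
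\[
\{k\le n/2:\ s\le k<2s\},\qquad\{k>n/2:\ s\le n-k<2s\}.
\]
The nonempty ones partition $[n-1]$. If $\{k_0,\dots,k_1-1\}$ is one of them, call $P=\{k_0,\dots,k_1\}$ a \emph{block of scale $s_P=s$}, and put $V_P=\phi_{k_0}-\phi_{k_1}$. There are at most two blocks of each scale. We have $|P|\le s+1$ and $\sum_PV_P=\osc(\phi)$. Also $\min\{k,n-k\}\ge s$ for $k_0\le k<k_1$.

\begin{lem}\label{lem:flow}
For every unit profile $\phi$ and every $r\in\R^E$,
\[
\sum_e|r_e\nabla\phi_e|\le C(\log n)\max_e|r_e|+\sum_P\Big(V_P\sum_{e\subset P}r_e^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\phi^P=\sum_{k_0\le k<k_1}(\phi_k-\phi_{k+1})\one_{S_k}$. Up to a shift, this is $\phi$ truncated to $[\phi_{k_1},\phi_{k_0}]$. By \eqref{eq:unit},
\begin{equation}\label{eq:energy}
\sum_e(\nabla\phi^P_e)^2\le\sum_e|\nabla\phi^P_e||\nabla\phi_e|
=\sum_{k_0\le k<k_1}(\phi_k-\phi_{k+1})\sum_{e\in\partial S_k}|\nabla\phi_e|\le V_P .
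\end{equation}
For $e\subset P$ we have $\nabla\phi_e=\nabla\phi^P_e$, so Cauchy--Schwarz bounds the contribution of these edges. An edge contained in no block belongs to $\partial S_{k_1}$ for the last vertex $k_1$ of some block. By \eqref{eq:unit}, the sum of $|\nabla\phi_e|$ over such edges is at most the number of blocks, which is $O(\log n)$.
\end{proof}

\begin{lem}\label{lem:drop}
Every block of a unit profile satisfies $s_PV_P\le C\sigma$. If $h_G\ge h$ and $T_G\le T$, then a block of scale $s$ also satisfies
\begin{equation}\label{eq:drop}
sV_P\le\frac4h\Big(1+\min\big\{s,\sqrt{2sT/h}\big\}\Big).
\end{equation}
Consequently $R\le C\sigma$ and $R\le C(\log n)/h$, and $R\le C/h$ if $T\le h$.
\end{lem}

\begin{proof}
\emph{The spectral bound.} This step is the argument of \citet[Lemma~2]{HLX}. The vector $\phi^P$ equals $V_P$ on at least $s$ vertices and $0$ on at least $s$ vertices. So \eqref{eq:energy} gives $\lambda sV_P^2/2\le V_P$, that is, $sV_P\le2/\lambda$.

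\emph{The RE bound.} Start at $k=k_0$. Pass from $k$ to the largest index $k'$ with $\phi_{k'}\ge\phi_k-2/|\partial S_k|$, and stop on reaching an index at least $k_1$. An edge of $\partial S_k$ that leaves $S_{k'}$ has $|\nabla\phi_e|>2/|\partial S_k|$. By \eqref{eq:unit}, fewer than half of the edges of $\partial S_k$ do so. Hence $k'>k$, and the sets visited form an admissible chain. Summing over the visited $k<k_1$,
\[
sV_P\le\sum_k\frac{2s}{|\partial S_k|}\le\sum_k\frac2{h_G(S_k)}\le\frac{2\,\RE_G\,\ASC_G}{\log n}.
\]

\emph{Proof of \eqref{eq:drop}.} Fix $k_0\le k<k_1$. Since $|\partial S_k|\ge hs$, at least $hs/2$ edges of $\partial S_k$ have $|\nabla\phi_e|\le2/(hs)$. For an integer $\ell\ge1$, at most $T\ell^2$ edges of $\partial S_k$ join labels differing by at most $\ell$. So $[k,k+1]$ is contained in an interval $[i,j]$ with integer ends such that
\[
\phi_i-\phi_j\le2/(hs),\qquad j-i\ge\ell_0:=\max\{1,\sqrt{hs/(2T)}\}.
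\]
Take a minimal family of these intervals covering $[k_0,k_1]$. No point of $[k_0,k_1]$ is covered three times, and at most two of the intervals extend outside $[k_0,k_1]$. The family therefore has at most $2+2s/\ell_0$ members. Adding their drops proves \eqref{eq:drop}.

Take $h=h_G$ and $T=T_G$, and note that $s\le n$ and $h_G\le nT_G$. The three bounds then give $sV_P\le C\sigma$. Finally, an effective resistance is at most $\osc(\phi)=\sum_PV_P$ for the corresponding voltage with $\gamma_e=1$. Summing over the dyadic scales gives the bounds on $R$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{A surrogate score equation}

Let $\psi_e(\theta)=g(X_e;y_e+\theta)$ for $|\theta|\le1$, and continue $\psi_e$ along its tangent lines outside $[-1,1]$. By (A1) and (A2), there is a constant $\gamma_0>0$ such that $\gamma_0\le-\psi_e'\le C$ on $\R$, and $\psi_e'$ is $C$-Lipschitz. Maximizing a strongly concave function yields a unique $\delta\in\R^n$ with $\delta_1=0$ and
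\begin{equation}\label{eq:score}
\sum_e\psi_e(\nabla\delta_e)\nabla v_e=0\qquad(v\in\R^n).
\end{equation}
If $\max_e|\nabla\delta_e|\le1$, then $u+\delta$ is a critical point of the log-likelihood, which is strictly concave on $\{v_1=0\}$. In that case the MLE exists and $\hu=u+\delta$. In particular,
\begin{equation}\label{eq:cap}
\min\{1,\|\hu-u\|_\infty\}\le\osc(\delta).
\end{equation}

Put
\[
a_e=I(y_e)\asymp1,\qquad\xi_e=\psi_e(0),\qquad\eta_e=\psi_e'(0)+a_e,\qquad\zeta_e=\psi_e''(0).
\]
By \eqref{eq:bartlett}, $\xi_e$ and $\eta_e$ are centered and $\E\xi_e^2=a_e$. The $\xi_e$ are uniformly sub-Gaussian, and $\eta_e,\zeta_e$ are bounded. For all real $\theta$,
\begin{equation}\label{eq:taylor}
\psi_e(\theta)=\xi_e+(\eta_e-a_e)\theta+\tfrac12\zeta_e\theta^2+O(\min\{\theta^2,|\theta|^3\}).
\end{equation}

For $p\ge2$ and deterministic coefficients,
\begin{equation}\label{eq:mom}
\Big\|\sum_e\alpha_e\xi_e\Big\|_{L^p}\le C\sqrt p\,\|\alpha\|_2,\qquad
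\Big\|\sum_{e\ne e'}Q_{ee'}\eta_e\xi_{e'}\Big\|_{L^p}\le Cp\,\|Q\|_F .
\end{equation}
The first is the sub-Gaussian moment bound, and it also holds for $\eta$. The second follows by the usual decoupling \citep[Chapter~6]{Ver}. The double sum is four times the average, over a uniformly random $J\subset E$, of its part with $e\in J$ and $e'\notin J$. Given $J$ and the outcomes outside $J$, apply the first bound to the $\eta_e$. Then use Minkowski's inequality in $L^{p/2}$ and the first bound again. The same proof works with $\xi_e$ in place of $\eta_e$.

Let $L=\sum_ea_eb_eb_e^\top$, with pseudoinverse $L^+$. Put $\Pi_{ee'}=b_e^\top L^+b_{e'}$ and $\pi_e=\Pi_{ee}\le C\rho$. The matrix $(\sqrt{a_ea_{e'}}\,\Pi_{ee'})$ is an orthogonal projection. Its principal submatrix on $\{e\subset U\}$ has rank at most $|U|-1$. Hence
\begin{equation}\label{eq:foster}
\sum_{e'}a_{e'}\Pi_{ee'}^2=\pi_e,\qquad\sum_{e\subset U}a_e\pi_e\le|U|-1,\qquad\|\Pi\|_{\rm op}\le C,\qquad\|\Pi\|_F^2\le Cn .
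\end{equation}
The second relation is a local form of the identity of \citet{Foster}. Also, for $x\in\R^E$,
\begin{equation}\label{eq:orth}
\sum_e\big(x_e-a_e(\Pi x)_e\big)\nabla v_e=0\qquad(v\in\R^n).
\end{equation}

\subsection{Expansion of the error}

Define
\begin{align*}
z&=L^+\sum_e\xi_eb_e,& Z&=\nabla z=\Pi\xi,&\tilde\xi_e&=\eta_e(Z_e-\pi_e\xi_e),\\
\tilde z&=L^+\sum_e\tilde\xi_eb_e,&\tilde Z&=\nabla\tilde z=\Pi\tilde\xi,& w&=\delta-z-\tilde z .
\end{align*}

\begin{lem}\label{lem:expansion}
There are random conductances $\gamma_e\in[\gamma_0,C]$ and a random $r\in\R^E$, constant on each class of parallel edges, such that
\begin{equation}\label{eq:w}
\sum_e\gamma_e\nabla w_e\nabla v_e=\sum_er_e\nabla v_e\qquad(v\in\R^n).
\end{equation}
For all $p\ge2$, all vertices $i,j$ and all edges $e$,
\begin{gather*}
\|z_i-z_j\|_{L^p}\le C\sqrt{pR},\qquad\|\tilde z_i-\tilde z_j\|_{L^p}\le Cp\sqrt{R\rho},\\
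\|Z_e\|_{L^p}\le C\sqrt{p\pi_e},\qquad\|\tilde Z_e\|_{L^p}+\|r_e\|_{L^p}\le Cp\sqrt{\pi_e\rho}.
\end{gather*}
\end{lem}

\begin{proof}
Let $b=\one_{\{i\}}-\one_{\{j\}}$ and $\alpha_e=b^\top L^+b_e$. Then $\|\alpha\|_2^2\le Cb^\top L^+b$. The quantity $b^\top L^+b$ is at most $CR$, and it equals $\pi_e$ when $b=b_e$. We have
\[
z_i-z_j=\sum_e\alpha_e\xi_e,\qquad\tilde z_i-\tilde z_j=\sum_{e\ne e'}\alpha_e\Pi_{ee'}\eta_e\xi_{e'} .
\]
By \eqref{eq:foster}, $\sum_{e,e'}\alpha_e^2\Pi_{ee'}^2\le C\rho\|\alpha\|_2^2$. So \eqref{eq:mom} gives the bounds for $z,\tilde z,Z$ and $\tilde Z$.

Next put
\[
r^0_e=\psi_e(Z_e+\tilde Z_e)-(\xi_e-a_eZ_e)-(\tilde\xi_e-a_e\tilde Z_e).
\]
Since $\psi_e$ is Lipschitz, \eqref{eq:taylor} gives $r^0_e=\pi_e\eta_e\xi_e+O(Z_e^2+|\tilde Z_e|)$. Hence $\|r^0_e\|_{L^p}\le Cp\sqrt{\pi_e\rho}$. By the mean value theorem,
\[
\psi_e(\nabla\delta_e)=\psi_e(Z_e+\tilde Z_e)-\gamma_e\nabla w_e\qquad\text{with }\gamma_e\in[\gamma_0,C].
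\]
Substituting in \eqref{eq:score} and using \eqref{eq:orth} for $\xi$ and $\tilde\xi$ gives \eqref{eq:w} with $r^0$ in place of $r$. Let $r_e$ be the average of $r^0$ over the class of edges parallel to $e$. This preserves both \eqref{eq:w} and the moment bound.
\end{proof}

Let $\phi$ be the voltage \eqref{eq:volt} for the conductances of Lemma~\ref{lem:expansion}. Taking $v=w$ in \eqref{eq:volt} and $v=\phi$ in \eqref{eq:w} gives
\begin{equation}\label{eq:dual}
w_i-w_j=\sum_er_e\nabla\phi_e .
\end{equation}
This voltage depends on the data. That causes no difficulty, because Lemmas~\ref{lem:flow} and~\ref{lem:drop} hold for all unit profiles.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Use Markov's inequality with $p=5\log n$ and a union bound over pairs of vertices. This gives an event $\Omega$ of probability at least $1-n^{-2}$ on which
\begin{equation}\label{eq:omega}
\osc(z)\le C\sqrt{R\log n},\quad\osc(\tilde z)\le C\sqrt{R\rho}\,\log n,\quad|r_e|\le C\sqrt{\pi_e\rho}\,\log n\ \ (e\in E).
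\end{equation}
On $\Omega$, \eqref{eq:foster} gives $\sum_{e\subset U}r_e^2\le C|U|\rho(\log n)^2$ for every vertex set $U$. Let $G'$ be any connected induced subgraph with at least two vertices, and $\phi$ a unit profile on it. Lemmas~\ref{lem:flow} and~\ref{lem:drop}, applied in $G'$, show that on $\Omega$
\begin{equation}\label{eq:local}
\sum_{e\in G'}|r_e\nabla\phi_e|\le C(\log n)^2\big(\rho_G+\sqrt{\rho_G\,\sigma_{G'}}\big).
\end{equation}
Take $G'=G$, and recall that $\rho\le R\le C\sigma$. Then \eqref{eq:dual} and \eqref{eq:omega} give $\osc(w)+\osc(\tilde z)\le C(\log n)^2\sqrt{\rho\sigma}$. The error bound follows from \eqref{eq:cap}. The resistance bounds are in Lemma~\ref{lem:drop}.
\end{proof}

\section{The bias of a linear contrast}\label{app:bias}

The main term below has the form of the classical bias formula \citep{CS,CM}. We need a remainder bound that is valid in growing dimension, even when $\osc(\delta)$ is large.

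\begin{lem}\label{lem:bias}
Let $\varphi\in\R^n$ be deterministic, and put $x=\nabla\varphi$. Then
\[
\E\Big|\delta^\top L\varphi-\sum_ex_e\xi_e-\sum_ex_e\pi_e\kappa(y_e)\Big|\le C\|x\|_\infty\big(n\sqrt\rho+\sqrt n\big).
\]
\end{lem}

\begin{proof}
We may assume $\|x\|_\infty=1$. Put $Y=\nabla(\delta-z)=\tilde Z+\nabla w$. Taking $v=w$ in \eqref{eq:w} gives $\|\nabla w\|_2\le\|r\|_2/\gamma_0$. So Lemma~\ref{lem:expansion} and \eqref{eq:foster} yield
\begin{equation}\label{eq:l2}
\E\|Y\|_2^2\le Cn\rho,\qquad\E\|Z\|_2^2\le Cn,\qquad\E\sum_e|Z_e|^3\le Cn\sqrt\rho .
\end{equation}
As $\psi_e'$ is Lipschitz,
\[
\psi_e(Z_e+Y_e)=\psi_e(Z_e)+(\eta_e-a_e)Y_e+O(|Y_eZ_e|+Y_e^2).
\]
Insert this and \eqref{eq:taylor} in \eqref{eq:score} with $v=\varphi$. Since $\delta^\top L\varphi=\sum_ea_ex_e(Z_e+Y_e)$, we obtain
\[
\delta^\top L\varphi=\sum_ex_e\xi_e+\sum_ex_e\eta_eY_e+\sum_ex_e\eta_eZ_e+\frac12\sum_ex_e\zeta_eZ_e^2+\mathrm{Rem},
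\]
where $\E|\mathrm{Rem}|\le Cn\sqrt\rho$ by \eqref{eq:l2} and $\rho\le1$. We treat the last three sums in turn.

Since $Y$ is a gradient, \eqref{eq:orth} gives $\sum_ex_e\eta_eY_e=\sum_ea_e(\Pi(x\eta))_eY_e$, where $x\eta$ is the entrywise product. By independence, $\E\|\Pi(x\eta)\|_2^2\le C\|\Pi\|_F^2\le Cn$. So this sum has $L^1$ norm at most $Cn\sqrt\rho$.

The sum $\sum_ex_e\eta_eZ_e=\sum_{e,e'}x_e\Pi_{ee'}\eta_e\xi_{e'}$ has mean $\sum_ex_e\pi_e\E[\eta_e\xi_e]$. Its variance is at most $C\|\Pi\|_F^2\le Cn$, by independence for the diagonal terms and \eqref{eq:mom} for the others.

For the last sum write $\zeta_e=\E\zeta_e+\zeta_e^\circ$. The first part is $\xi^\top Q\xi$, where $Q=\Pi\,\mathrm{diag}(x_e\E\zeta_e)\,\Pi$ and $\|Q\|_F^2\le Cn$. Its variance is at most $Cn$. Its mean is $\sum_ex_e\pi_e\E\zeta_e$, because $\E Z_e^2=\pi_e$.

In the second part, replace $Z_e$ by $\bar Z_e=Z_e-\pi_e\xi_e$, which does not depend on $X_e$. The cost in $L^1$ is at most $C\sum_e\pi_e^{3/2}\le Cn\sqrt\rho$. For $e\ne e'$ put
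\[
\Delta_{ee'}=\bar Z_e^2-(\bar Z_e-\Pi_{ee'}\xi_{e'})^2,\qquad\text{so that}\quad\|\Delta_{ee'}\|_{L^2}\le C|\Pi_{ee'}| .
\]
The subtracted square depends on neither $X_e$ nor $X_{e'}$. Integrating out $X_{e'}$ for the first equality below, and $X_e$ for the second, we find
\[
\E[\zeta^\circ_e\zeta^\circ_{e'}\bar Z_e^2\bar Z_{e'}^2]
=\E[\zeta^\circ_e\zeta^\circ_{e'}\Delta_{ee'}\bar Z_{e'}^2]
=\E[\zeta^\circ_e\zeta^\circ_{e'}\Delta_{ee'}\Delta_{e'e}]=O(\Pi_{ee'}^2).
\]
The diagonal terms are $O(\pi_e^2)$. Hence $\E(\sum_ex_e\zeta_e^\circ\bar Z_e^2)^2\le C\|\Pi\|_F^2\le Cn$.

The lemma follows because $\E[\eta_e\xi_e]+\frac12\E\zeta_e=\kappa(y_e)$.
\end{proof}

\section{Proofs of Proposition \ref{prop:graph} and Theorem \ref{thm:lower}}\label{app:lower}

In this appendix $G$ is the graph of Section~\ref{sec:construction}, and $n$ is large.

\subsection{Proof of Proposition \ref{prop:graph}}

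The multiplicities are at most $\max\{t,\lceil d/m\rceil\}=t\le T$. A backbone vertex has at most $3qd$ edges to light vertices. So $D_G\le2mt+3qd\le70q^2d$.

\emph{The Cheeger constant.} Let $U\subset[n]$ and $\alpha_i=|U\cap B_i|/m$. Passing to the complement if necessary, assume $\alpha_1\le1/2$. The number of edges of $\partial U$ between $B_i$ and $B_{i+1}$ is $m^2t\beta_i$, where
\[
\beta_i=\alpha_i(1-\alpha_{i+1})+\alpha_{i+1}(1-\alpha_i).
\]
We have $\beta_i\ge|\alpha_i-\alpha_{i+1}|$ and $\beta_1\ge\alpha_1$. Therefore every $\alpha_i$ is at most $\alpha:=2|\partial U|/(m^2t)$, and $|U\cap B|\le\alpha q^2m$.

Each light vertex in $U$ has at least $d$ edges, and each of these lies in $\partial U$ or ends in $U\cap B$. Only $2q$ layers are joined to light vertices, so at most $2q\cdot\alpha m\cdot3qd$ edges are of the second kind. Using $mt\ge q^2d$, we get
\[
d|U|\le|\partial U|+7\alpha q^2md\le15|\partial U| .
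\]

\emph{Spectral gaps and resistances.} For a vector $v$, let $\bar v_i$ and $\nu_i$ be its mean and variance on $B_i$. The edges between $B_i$ and $B_{i+1}$ contribute
\begin{equation}\label{eq:layer}
m^2t\big(\nu_i+\nu_{i+1}+(\bar v_i-\bar v_{i+1})^2\big)
\end{equation}
to $\sum_e(\nabla v_e)^2$. Consider $j$ consecutive segments. Let $\mathcal E$ be the sum of $(\nabla v_e)^2$ over the edges they induce, and $\mathcal E_0$ the part due to backbone edges. Let $\bar v$ be the mean of $v$ on their first layer. By \eqref{eq:layer} and Cauchy--Schwarz, each of their $jq$ layers satisfies
\[
\sum_{k\in B_i}(v_k-\bar v)^2=m\nu_i+m(\bar v_i-\bar v)^2\le\frac{jq\,\mathcal E_0}{mt}\le\frac{j\mathcal E_0}{qd}.
\]
The sum over these layers is at most $j^2\mathcal E_0/d$. With $j=q$ this gives $\lambda_H\ge d/q^2$.

For a light vertex $k'$, average the inequality $(v_{k'}-\bar v)^2\le2(v_{k'}-v_k)^2+2(v_k-\bar v)^2$ over its $d$ left edges $(k,k')$. The sum over the light vertices is then at most
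\[
\frac{2\mathcal E}d+\frac2d\cdot3qd\cdot j\cdot\frac{j\mathcal E}{qd}\le\frac{8j^2\mathcal E}d .
\]
This proves the lower bound $d/(9j^2)$ on the spectral gap.

Finally take $j=q$. By \eqref{eq:layer}, $(v_k-\bar v_i)^2\le\mathcal E_0/(mt)$ for $k\in B_i$, and $(\bar v_i-\bar v_{i'})^2\le|i-i'|\mathcal E_0/(m^2t)$. The resistance in $H$ between $k\in B_i$ and $k'\in B_{i'}$ is $\sup_v(v_k-v_{k'})^2/\mathcal E_0$. It is thus at most $9\max\{1,|i-i'|\}/(mt)$, which gives the bounds on $\rho_H$ and $R_H$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

By Proposition~\ref{prop:graph}, $h_G\ge h$ and $T_G\le T$. Lemma~\ref{lem:drop} gives $\rho\le R\le C(\log n)/d$. We first show that the surrogate error $\delta$ is large, and then that it is the error of the MLE.

\emph{Step 1: a test voltage.} Orient backbone edges from $B_i$ to $B_{i+1}$, left edges towards the light vertex, and right edges away from it. Then $y_e=y_0$ on left edges and $y_e=0$ on right edges. Give each edge the conductance $a_e$.

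Ignore for the moment the light vertices that are not bridges. Contract each layer to a node, and the bridges of each segment to a node. Let $\varphi$ be the voltage of a unit current from $B_1$ to $B_{q^2}$ in the contracted network, lifted to $G$. Give each ignored vertex the value of its neighbours, so that its edges carry no current.

Vertices in one contracted class have equally many edges to each other class, and $a_e$ is constant between two classes. The current is therefore shared equally within each class, and $L\varphi=(\one_{B_1}-\one_{B_{q^2}})/m$. Hence
\begin{equation}\label{eq:contrast}
|\delta^\top L\varphi|\le\max_{i,j\in B}|\delta_i-\delta_j| .
\end{equation}

In the contracted network the segments are in series, and each consists of two parallel branches. By \eqref{eq:par}, the backbone branch has resistance $\asymp q/(m^2t)\asymp1/(qmd)$. The bridge branch also has resistance $\asymp1/(qmd)$. So a fraction at least $c$ of the current uses the bridges. With $x=\nabla\varphi$, this gives
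\[
x_e\asymp\frac1{qmd}\ \text{ on the edges of bridges},\qquad0\le x_e\le\frac C{q^2md}\ \text{ on backbone edges},
\]
and $x_e=0$ elsewhere. The total resistance is at most that of the backbone, so
\[
\sum_ea_ex_e^2\le\frac{Cq^2}{m^2t}\le\frac C{md}.
\]

\emph{Step 2: the bias.} If $e$ is an edge at a bridge $k$, then Cauchy--Schwarz gives $1=(b_e^\top\one_{\{k\}})^2\le\pi_eL_{kk}$. Thus $\pi_e\ge c/d$. The bridges have $q^2md$ left edges, on which $\kappa(y_e)=\kappa(y_0)$. On right edges $\kappa(y_e)=0$. For the backbone edges we use $\sum_e\pi_e\le Cn\le Cq^2m$. Since $q\to\infty$,
\[
\Big|\sum_ex_e\pi_e\kappa(y_e)\Big|\ge q^2md\cdot\frac c{qmd}\cdot\frac cd-\frac Cd\ge\frac{cq}d .
\]
The standard deviation of $\sum_ex_e\xi_e$ is at most $C(md)^{-1/2}\le C(q/d)\sqrt{d/n}$. The remainder in Lemma~\ref{lem:bias} is at most
\[
\frac C{qmd}\big(n\sqrt\rho+\sqrt n\big)\le\frac{Cq}d\Big(\sqrt{\frac{\log n}d}+\frac1{\sqrt n}\Big).
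\]
Both are $o(q/d)$. By Markov's inequality and \eqref{eq:contrast}, with probability tending to one,
\begin{equation}\label{eq:big}
\max_{i,j\in B}|\delta_i-\delta_j|\ge cq/d .
\end{equation}

\emph{Step 3: the surrogate is the MLE.} We show that $\max_e|\nabla\delta_e|=o(1)$ on the event $\Omega$ of \eqref{eq:omega}. As $d\ge(\log n)^4$, both $\osc(z)$ and $\osc(\tilde z)$ are $o(1)$ there. It remains to bound $\nabla w$.

Fix an edge $e_0$. Let $\phi$ be the voltage \eqref{eq:volt} between its ends, for the conductances $\gamma_e$ of Lemma~\ref{lem:expansion}. Its energy $\sum_e\gamma_e(\nabla\phi_e)^2$ is the resistance across $e_0$, which is at most $1/\gamma_0$.

Let $U_k$ be the set of all vertices in segments $k+1,\dots,q$, and let $F_k$ be the energy of $\phi$ on the edges meeting $U_k$. Suppose that $1\le k<q$ and that $e_0$ does not meet $U_k$. Then $\phi$ is harmonic on $U_k$, so it minimizes this energy among vectors that agree with it outside $U_k$. Compare it with the vector that is constant on $U_k$, with value the mean of $\phi$ on $B_{kq+1}$. The only edges leaving $U_k$ join $B_{kq}$ to $B_{kq+1}$. By \eqref{eq:layer}, the replacement does not increase $\sum(\nabla\phi_e)^2$ over those edges. They do not meet $U_{k+1}$, and $\gamma_e\asymp1$, so
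\[
F_k\le C(F_k-F_{k+1}).
\]
Thus $F_k$ decays geometrically. The same argument applies on the other side of $e_0$.

It follows that there is a subgraph $G'$, induced by at most $C\log n$ consecutive segments, with $\sum_{e\notin G'}(\nabla\phi_e)^2\le n^{-2}$. Proposition~\ref{prop:graph} gives $\sigma_{G'}\le C(\log n)^2/d$. On $\Omega$ we have $\|r\|_2\le C\sqrt n\log n$. Apply \eqref{eq:dual}, using \eqref{eq:local} for $\gamma_0\phi$ inside $G'$ and Cauchy--Schwarz outside $G'$. We get
\[
|\nabla w_{e_0}|\le\frac{C(\log n)^{7/2}}d+\frac{C\log n}{\sqrt n}=o(1),
\]
uniformly in $e_0$. So on $\Omega$ the MLE exists and equals $u+\delta$. Since $q\asymp\min\{(nT/h)^{1/4},n^{1/2}\}$ and $d\asymp h$, \eqref{eq:big} proves (i).

\emph{Step 4: the backbone alone.} Proposition~\ref{prop:graph} gives $R_H\le9/d$ and $\rho_H\sigma_H\le9/d^2$. Theorem~\ref{thm:upper}, applied to $H$, bounds the error by $C\sqrt{(\log n)/d}+C(\log n)^2/d$. The first term dominates because $d\ge(\log n)^4$. This proves (ii). \qed

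\section{Proofs of Theorem \ref{thm:rate} and Corollary \ref{cor:exp}}\label{app:rate}

\subsection{Proof of Theorem \ref{thm:rate}}

\emph{Upper bound.} We may assume $h\ge n^{1/5}$, since otherwise the claimed order is one. As $T\le h$, Lemma~\ref{lem:drop} gives $\rho\le R\le C/h$. Lemma~\ref{lem:expansion} with $p\asymp\log n$ yields
\[
\E\osc(z)\le C\sqrt{\frac{\log n}h},\qquad\E\osc(\tilde z)+\E\max_e|r_e|\le\frac{C\log n}h .
\]
To avoid a logarithm in the bias term, we control $r$ through the single variable
\[
\Xi=\Big\{\frac1n\sum_e\pi_e\Big(\frac{r_e^2}{\pi_e\rho}\Big)^5\Big\}^{1/10}.
\]
Lemma~\ref{lem:expansion} with $p=10$ and \eqref{eq:foster} give $\E\Xi\le C$. For every vertex set $P$ with $|P|\le s+1$, H\"older's inequality and \eqref{eq:foster} give
\[
\sum_{e\subset P}r_e^2\le\rho\Big(\sum_{e\subset P}\pi_e\Big)^{4/5}(n\Xi^{10})^{1/5}\le\frac{Cs}h\Big(\frac ns\Big)^{1/5}\Xi^2 .
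\]
Combine this with \eqref{eq:drop}. For every unit profile,
\begin{align*}
\sum_P\Big(V_P\sum_{e\subset P}r_e^2\Big)^{1/2}
&\le\frac{C\Xi}h\sum_{s\le n\text{ dyadic}}\Big(1+\Big(\frac{sT}h\Big)^{1/4}\Big)\Big(\frac ns\Big)^{1/10}\\
&\le\frac{C\Xi}h\Big(n^{1/10}+\Big(\frac{nT}h\Big)^{1/4}\Big).
\end{align*}
By \eqref{eq:dual} and Lemma~\ref{lem:flow},
\[
\E\osc(w)\le C\,\frac{(\log n)^2+n^{1/10}}h+C\Big(\frac{nT}{h^5}\Big)^{1/4}.
\]
The first term is $O(h^{-1/2})$ because $h\ge n^{1/5}$. The upper bound now follows from \eqref{eq:cap}.

\emph{Lower bound, first term.} This is the standard testing argument. Choose $k=\lceil2h\rceil\le n$ vertices, and form the simple graph in which each of them is adjacent to every other vertex. Let $U$ have size at most $n/2$ and contain $j$ chosen vertices. Then
\[
2|\partial U|\ge j(n-|U|)+(k-j)|U|\ge k|U|,
\]
so $h_G\ge h$. At least $n/2$ vertices have degree at most $2k$. For each such vertex $i\ne1$ consider the scores $\epsilon\one_{\{i\}}$, where $\epsilon=c\min\{1,\sqrt{(\log n)/h}\}\le M$. These vectors are $\epsilon$ apart in $\ell_\infty$. By \eqref{eq:bartlett} and (A2), their pairwise Kullback--Leibler divergences are at most $Ch\epsilon^2$. For small $c$, Fano's inequality shows that every estimator has error at least $\epsilon/2$, with probability at least $1/2$, under one of them. So $\mathcal W\ge c\min\{1,\sqrt{(\log n)/h}\}$.

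\emph{Lower bound, second term.} If $h>\sqrt n$, then $(nT/h^5)^{1/4}\le h^{-1/2}$ and nothing remains to be proved. If $n^{1/5}\le h\le\sqrt n$, then Theorem~\ref{thm:lower} gives $\mathcal W\ge c\min\{1,(nT/h^5)^{1/4}\}$. This is uniform in $h$ and $T$, because the sequences in that theorem are arbitrary and its constant does not depend on them. If $h<n^{1/5}$, then $\mathcal W(n,h,T)\ge\mathcal W(n,n^{1/5},1)\ge c$. \qed

\subsection{Proof of Corollary \ref{cor:exp}}

By Theorem~\ref{thm:upper}, it suffices that
\[
(\log n)^2/h_G\to0\qquad\text{and}\qquad(\log n)^5\sigma_G/h_G\to0 .
\]
Under (a), the second quantity is at most $\RE_G(\ASC_G)^3(\log n)^3$. The square of the first is $(\ASC_G)^4(\log n)^2$, which tends to zero since $\ASC_G\le\RE_G$. Under (b), use $\sigma_G\le1/\lambda_G$ and $\lambda_G\le2h_G$. Condition (c) implies (b) by \eqref{eq:cheeger}. Under (d), use $\sigma_G\le n/h_G$.

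For sharpness, take $h_n=n^{1/5}$ and $T_n=1$ in Theorem~\ref{thm:lower}. The MLE is then inconsistent, and $q\asymp d\asymp n^{1/5}$. Proposition~\ref{prop:graph} and \eqref{eq:cheeger} give
\[
h_G\ge n^{1/5},\qquad D_G\le Ch_G^3,\qquad h_G\lambda_G\ge c .
\]
Along an admissible chain, $D_G|A_{k+1}\setminus A_k|\ge\frac12h_G\min\{|A_k|,n-|A_k|\}$. As in \citet[proof of Proposition~2]{HXC}, the sets grow geometrically up to size $n/2$, and their complements then shrink geometrically. So the chain has length at most $C(D_G/h_G)\log n\le Ch_G^2\log n$. Hence $\RE_G(\ASC_G)^3\le C(\log n)^3$. These graphs therefore satisfy (a)--(c) once the relevant exponent is increased by $\epsilon$. For (d), take $h_n=\sqrt n$ and $T_n=n^2$ in Theorem~\ref{thm:lower}. \qed

\end{document}
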